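\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\AWNSR}{\textnormal{\textsc{AWNS}-}\ensuremath{\rho}}
\newcommand{\CUT}{\textnormal{\textsc{Cut}-}\ensuremath{\rho}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}

\title{Adjusted Winner with Selling: A Fast FPTAS for Cut Plans\\ and Hardness of the Halting Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Adjusted Winner} (AW) method divides resources between two agents by cutting a sorted list, possibly through a resource. Bredereck, Sun, Briman, and Talmon avoid this split by selling resources under a budget $B$. For $n$ resources and input length $\ell$, they give an $O(n^8\ell^4\log\ell/\eps^3)$-time FPTAS for the welfare ratio, which searches over all sale sets and cut positions. We approximate the optimum over these \emph{cut plans} deterministically in time
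\[
\Ot\Bigl(\ell+\frac n\eps\cdot\min\bigl\{n^{1/2},\,\eps^{-1/3},\,(B+1)^{1/3}\bigr\}\cdot\log^2(B+2)\Bigr).
\]
This is $\Ot(\ell+n/\eps)$ if every resource is either free to sell or unsellable. We also show that the freedom to choose the cut is needed. If the cut must be the one at which AW halts, as their problem definition literally requires, then no constant-factor approximation exists in polynomial time unless $\mathrm P=\mathrm{NP}$. For that version we give an FPTAS when $B$ is polynomially bounded, or when the budget may be exceeded by an arbitrarily small fraction.
\end{abstract}

\section{Introduction}

The \emph{Adjusted Winner} (AW) method~\cite{BT} settles a dispute between two agents with additive utilities $u_1,u_2$. With the resources listed by nonincreasing ratio $u_1/u_2$, it works as follows.
\begin{description}
\item[Phase 1:] Cut the list so that Agent~1 holds exactly the resources with $u_1>u_2$.
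\item[Phase 2:] Move the cut in favor of the poorer agent until the utilities agree. The final cut may pass through a resource, which is then \emph{split}.
\end{description}
Bredereck, Sun, Briman, and Talmon~\cite{BSBT} forbid the split. Instead, resources of total selling cost at most $B$ may be sold, and the agents share the revenue. Their main result~\cite[Theorem~4]{BSBT} is a fully polynomial-time approximation scheme (FPTAS) for minimizing the ratio $\rho$ between the two welfares. Its running time is $O(n^8\ell^4\log\ell/\eps^3)$ for $n$ resources and input length $\ell$. We know of no later improvement.

\paragraph{Who Chooses the Cut.}
Two optimization problems appear in~\cite{BSBT}. In the definition of \AWNSR, only the sale set is chosen, and the cut lies where AW halts before a split. The dynamic program, however, tries every cut position and does not test the halting rule. We call the problem it addresses \CUT. It amounts to letting the resource that AW would split go whole to either agent (Proposition~\ref{prop:cuts}). We treat both problems.

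\paragraph{Our contributions.}
Throughout, $\Ot$ hides factors polylogarithmic in $\ell/\eps$.
\begin{enumerate}
\item \CUT\ has a deterministic FPTAS that respects the budget exactly and runs in time
\[
\Ot\Bigl(\ell+\min\Bigl\{\frac{n^{3/2}}{\eps},\ \frac{n}{\eps^{4/3}},\ \frac{n(B+1)^{1/3}}{\eps}\Bigr\}\log^2(B+2)\Bigr)
\]
(Theorem~\ref{thm:main}). The cut plan it returns also has ratio at most $1+\eps$ times the optimum of \AWNSR.
\item With costs in binary, \AWNSR\ is NP-hard to approximate within a factor $2^{\Omega(\ell)}$ (Theorem~\ref{thm:hard}). Unless $\mathrm P=\mathrm{NP}$, the theorem of~\cite{BSBT} therefore cannot hold for the literal definition, and we read it as a statement about \CUT.
\item \AWNSR\ has an FPTAS if $B$ is polynomially bounded. For arbitrary $B$, the same guarantee can be met at cost $(1+\beta)B$, in time also polynomial in $1/\beta$ (Theorem~\ref{thm:literal}).
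\end{enumerate}

\section{Related Work}

\paragraph{Fair Division with Sales.}
Bil\`o, Markakis, and Vinci~\cite{BMV} sell resources to achieve envy-freeness. Feige and Gafni~\cite{FG} study optional selling, including the computation of maximin shares. These objectives differ from the budgeted welfare ratio.

\paragraph{Ratios of Subset Sums.}
Melissinos and Pagourtzis~\cite{MP} accelerate the FPTAS for Subset-Sums Ratio by storing a difference in place of two sums. We do the same with a weighted difference. Bringmann~\cite{Bri} obtains time linear in $n$ for that problem, which has no costs, revenue, or cut. A sold resource contributes an interval of possible differences, as in Interval Subset Sum~\cite{DLD}.

\paragraph{Knapsack.}
Trimmed lists and the binary splitting of multiplicities are classical~\cite{Law}. We merge lists by rounded $(\min,+)$-convolutions of logarithmic depth, following Chan~\cite{Chan}, who also gave a randomized $\Ot(n^{3/2}/\eps)$-time scheme for Knapsack. Knapsack now has $\Ot(n+\eps^{-2})$-time schemes~\cite{CLMZ,Mao}, and faster convolution improves them~\cite{CLMZ2}. These results do not apply directly here. Our target is two-sided, since a sale can overshoot, and neither the cut nor the magnitude of the optimal welfare is known.

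\paragraph{Convex Approximation.}
Our trimming rule preserves a variant of the Moreau envelope~\cite{Mor} of a list. Its error is quadratic in the step size for the same reason as in the polygonal approximation of convex functions~\cite{Rote}.

\section{Preliminaries}

\subsection{Framework (DSIRS)}

\begin{definition}[DSIRS~\cite{BSBT}]
An instance of \emph{Dispute Settlement with Indivisible Resources and Sale} has a set $R$ of $n$ resources, a budget $B\in\mathbb N_0$, and additive functions $u_1,u_2,p,c:R\to\mathbb N_0$ for utilities, prices, and selling costs. It satisfies $u_1(R)=u_2(R)$ and $p(r)\le\max\{u_1(r),u_2(r)\}$ for all $r$.
\end{definition}

A \emph{plan} partitions $R$ into a sale set $S_0$ and bundles $S_1,S_2$. Write $U_j=u_j(S_j)$ and $P=p(S_0)$. The revenue $P$ is divided to bring the welfares as close together as possible. The ratio of the larger welfare to the smaller is thus
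\[
\rho=\max\Bigl\{1,\ \frac{U_1}{U_2+P},\ \frac{U_2}{U_1+P}\Bigr\}.
\]
Both welfares are positive exactly when both denominators are. Otherwise we set $\rho=\infty$. A plan is \emph{feasible} if $\rho<\infty$ and $c(S_0)\le B$.

\subsection{Adjusted Winner without Splitting}

List the resources as $r_1,\dots,r_n$ by nonincreasing $u_1/u_2$, reading $0/0$ as $1$. Let $k_0$ be the number of resources with $u_1>u_2$. Order tied resources so that AW, under its fixed tie-breaking rule, transfers resources outward from position $k_0$.

\begin{definition}[Cut plan]
For $S_0\subseteq R$ and $0\le k\le n$, the \emph{cut plan} $(S_0,k)$ has $S_1=\{r_1,\dots,r_k\}\setminus S_0$ and $S_2=\{r_{k+1},\dots,r_n\}\setminus S_0$. It is \emph{conservative} if $k\le k_0$ and $U_1\ge U_2$, or if $k\ge k_0$ and $U_2\ge U_1$.
\end{definition}

\begin{definition}[AW-derived plan~\cite{BSBT}]
Start from $(S_0,k_0)$. While $|U_1-U_2|>P$, the richer agent hands over the resource in their bundle nearest to the cut. If this would make that agent's utility strictly smaller than the other's, AW would split the resource, and the process halts without the transfer. The result is the \emph{AW-derived plan} of $S_0$.
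\end{definition}

\begin{proposition}\label{prop:cuts}
Fix $S_0$.
\begin{enumerate}
\item[(a)] The AW-derived plan is conservative and minimizes $\rho$ among the conservative cut plans.
\item[(b)] The minimum of $\rho$ over all cuts is attained by the AW-derived plan, or by also handing over the resource that AW would split.
\end{enumerate}
\end{proposition}
\begin{proof}
As $k$ grows, $U_1$ is nondecreasing and $U_2$ is nonincreasing. By symmetry, let $U_1\ge U_2$ at $k_0$. The process ends at some $k'\le k_0$ with $U_1\ge U_2$, which is conservative.

Suppose $U_1-U_2\le P$ at $k'$. Then either $\rho=1$, or $U_1=U_2=P=0$ and every cut has $\rho=\infty$. Otherwise, choose $k'$ so that $r_{k'}$ is the resource that would be split. For $k\ge k'$ we have $U_1>U_2$, so $\rho$ is nondecreasing there. For $k<k'$ we have $U_1<U_2$, so $\rho$ is nonincreasing there, and these cuts are not conservative.
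\end{proof}

\subsection{Problem Formulations}

\begin{definition}[\AWNSR~\cite{BSBT} and \CUT]
\AWNSR\ asks for a feasible AW-derived plan of minimum ratio, denoted $\rho^\circ$. \CUT\ asks for a feasible cut plan of minimum ratio, denoted $\rho^*$.
\end{definition}

Clearly $\rho^*\le\rho^\circ$. Running times refer to a RAM with $O(\log(\ell/\eps))$-bit words, so they include the cost of arithmetic on long numbers. We replace all costs above $B$ by $B+1$. Sorting the resources takes time $\Ot(\ell)$ with a sorting network and fast multiplication.

\section{Computational Complexity and Inapproximability}

The halting rule depends on an exact comparison of utilities. Together with the budget, this comparison can decide an NP-hard problem.

\begin{theorem}\label{thm:hard}
There is a constant $a>0$ such that it is NP-hard to distinguish $\rho^\circ=1$ from $2^{a\ell}\le\rho^\circ<\infty$, with all numbers given in binary. This holds even if all prices are zero.
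\end{theorem}
\begin{proof}
We reduce from \textsc{Partition}~\cite{GJ}: given positive integers $x_1,\dots,x_m$ with sum $2T$, decide whether some subset sums to $T$. Let $q$ be the length of this instance and let $H=2^qT$. Set $B=T$, $p\equiv0$, and
\[
\begin{array}{c|cccc}
 & f & d & g & e_i\ (1\le i\le m)\\\hline
u_1 & H+T & H+1 & 4H^2 & 0\\
u_2 & 0 & H & 4H^2+H-T+1 & x_i\\
c & T+1 & T+1 & 0 & x_i
\end{array}
\]
Both utility rows sum to $4H^2+2H+T+1$, and $\ell=O(q)$.

Let $c(S_0)\le T$. Then $f$ and $d$ are unsold, and Phase~1 gives them to Agent~1, for a utility of $2H+T+1\le4H$. The unsold $e_i$ go to Agent~2, with total utility $z\in[T,2T]$. The value $z=T$ is attainable exactly in YES-instances.
\begin{itemize}
\item If $g$ is unsold, Agent~2 holds it and is richer. Handing over $g$ would reverse this, so the process halts with $\rho\ge4H^2/(4H)\ge2^q$.
\item If $g$ is sold, Agent~1 is richer. Handing over $d$ would give utilities $H+T$ and $H+z$. If $z=T$, the transfer takes place and $\rho=1$. If $z>T$, the process halts with $\rho=(2H+T+1)/z\ge2^q$.
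\end{itemize}
All these plans are feasible. Hence $\rho^\circ=1$ in YES-instances and $2^q\le\rho^\circ<\infty$ in NO-instances.
\end{proof}

\begin{remark}
In these instances, selling only $g$ and giving $d$ to Agent~2 yields a cut plan with ratio at most $1+2^{-q}$. Thus $\rho^\circ/\rho^*$ can be exponentially large.
\end{remark}

\section{An FPTAS for \CUT}

\begin{theorem}\label{thm:main}
Given an instance of DSIRS and $\eps\in(0,1]$, a deterministic algorithm finds a feasible cut plan with ratio at most $(1+\eps)\rho^*$, or reports that no cut plan is feasible, in time
\[
\Ot\Bigl(\ell+\frac n\eps\cdot\min\bigl\{n^{1/2},\,\eps^{-1/3},\,(B+1)^{1/3}\bigr\}\cdot\log^2(B+2)\Bigr).
\]
\end{theorem}

Two kinds of costs are singled out in~\cite{BSBT}. For costs in $\{0,\infty\}$ we may take $B=0$, and for unit costs $B\le n$.

\begin{corollary}
\CUT\ has an FPTAS with running time $\Ot(\ell+n/\eps)$ for costs in $\{0,\infty\}$, and $\Ot(\ell+n^{4/3}/\eps)$ for unit costs.
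\end{corollary}

The proof has five parts. Parts (A)--(C) compute short lists that represent everything that can happen on one side of a cut. Part (D) combines the two sides, given a close guess of $\rho^*$. Part (E) supplies the guess.

Fix a power of two $\delta\le2^{-11}$ with $\delta=\Omega(\eps)$, and put
\[
N=\frac{2n}{\delta},\quad J=\lceil\log_2(2B+2)\rceil,\quad h=\lceil\log_2(n+1)\rceil,\quad\gamma=\frac{\delta}{16h},
\]
\[
Z=\min\{1/\delta,\,B+1\},\qquad b=\min\{n,\ \lceil Z^{2/3}\rceil,\ 1/(2048\delta)\}.
\]
An \emph{operation} is an arithmetic operation on numbers with $O(J+\log(\ell/\eps))$ bits. It takes time $\Ot(J)$.

In (A)--(C), each resource has a \emph{keep} option of cost $0$ and a \emph{sell} option of cost $c(r)$. Each option is either forbidden or has an integer \emph{value} in $[0,N]$. A \emph{choice} $X$ for a set of resources selects an allowed option for each of them. For each sold resource, it also selects an integer between $0$ and the sale value, which is \emph{passed} to the other side of the cut. Let $c(X)$, $m(X)$, and $y(X)$ be the total cost, the total value, and the total amount passed. The \emph{balance} of $X$ is
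\[
s(X)=m(X)-2y(X),\qquad\text{so that}\quad|s(X)|\le m(X).
\]
Lists store choices by these totals and by back pointers. All arguments remain valid if passing is disallowed, in which case $s=m$.

\subsection*{(A) Trimming with quadratic error}

Keeping one choice per interval of $w$ balances loses up to $w$ in each step. We keep about as many choices, but select them so that the loss in a suitable penalty is quadratic in $w$. For $D>0$, let
\[
\varphi(x)=1+\sum_{j=0}^{J}2^j\max\{0,\ |x|/D-j\}^2 .
\]
This function is convex, continuously differentiable, and piecewise quadratic, with minimum $\varphi(0)=1$. With the coefficients of its pieces tabulated, it is evaluated in $O(1)$ operations. Moreover,
\begin{align}
\varphi(x)&>2B+2&&\text{if }|x|\ge(J+1)D,\label{eq:growth}\\
\varphi''(x')&\le16\,\varphi(x)/D^2&&\text{if }|x-x'|\le D\text{ and }\varphi''(x')\text{ exists.}\label{eq:curv}
\end{align}
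The term $j=J$ gives \eqref{eq:growth}. For \eqref{eq:curv}, let $i=\min\{J,\lfloor|x|/D\rfloor\}$. Then $\varphi(x)\ge2^{i-1}$. Only terms with $j\le i+1$ contribute at $x'$, so $\varphi''(x')\le2^{i+3}/D^2$.

For a list $L$, define
\[
G_\kappa(L,t)=\min_{X\in L}\ \bigl(c(X)+\kappa\,\varphi(s(X)-t)\bigr).
\]

\begin{lemma}\label{lem:trim}
Let $1\le\mu\le4nN$, $\kappa>0$, $0<w\le\min\{\mu,D/4\}$, and $\eta=16(w/D)^2$. Let $L$ be a nonempty list with balances in $[-2\mu,2\mu]$. In $\Ot(|L|+\mu/w)$ operations one can find $L'\subseteq L$ of size $O(\mu/w)$ such that
\[
G_{(1-\eta)\kappa}(L',t)\le G_\kappa(L,t)\qquad\text{for all integers }|t|\le\mu.
\]
\end{lemma}
\begin{proof}
Retain one cheapest choice per balance. Let $X_t$ be the minimizer of smallest balance in $G_\kappa(L,t)$. For $s<s'$, convexity implies that $\varphi(s'-t)-\varphi(s-t)$ is nonincreasing in $t$. Hence $s(X_t)$ is nondecreasing in $t$, and the key $(\lfloor t/w\rfloor,\lfloor s(X_t)/w\rfloor)$ takes $O(\mu/w)$ values. For each key, put $X_t$ into $L'$ for one $t$ with that key.

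The functions of any two choices change order at most once, at a point found by binary search. Inserting the choices into a stack in order of balance therefore yields their lower envelope in $\Ot(|L|)$ operations. A scan of the envelope yields $L'$.

Now fix $t$, and let $X_{t'}\in L'$ represent its key. Put $s=s(X_t)$, $s'=s(X_{t'})$, and $\Delta(x)=\varphi(s'-x)-\varphi(s-x)$. We have $|s-s'|<w$ and $|t-t'|<w$. So $\Delta(t)-\Delta(t')$ is, up to sign, a double integral of $\varphi''$ over a rectangle of area at most $w^2$, with all arguments within $2w$ of $s'-t$. By \eqref{eq:curv},
\[
\Delta(t)-\Delta(t')\le\eta\,\varphi(s'-t).
\]
Optimality at $t'$ gives $c(X_{t'})-c(X_t)+\kappa\Delta(t')\le0$. Together these yield
\[
c(X_{t'})+(1-\eta)\kappa\,\varphi(s'-t)\le c(X_t)+\kappa\,\varphi(s-t).\qedhere
\]
\end{proof}

\subsection*{(B) Sweeping through a block}

Besides the balance, we need a rough record of the amount passed. The \emph{class} $\langle y\rangle$ of an integer $y\ge0$ is obtained by zeroing all but its leading $\lceil\log_2h\rceil+1$ bits. This map is monotone, satisfies $y/(1+1/h)\le\langle y\rangle\le y$, and takes $\Ot(1)$ values on $[0,nN]$. The class of a choice $X$ is $\langle y(X)\rangle$.

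\begin{lemma}\label{lem:sweep}
Let $1\le\mu\le4nN$. Given a list $L_0$ of choices for some resources, and $b'\le b$ further resources, one can compute lists $L_1,\dots,L_{b'}$, each of size $\Ot(J\sqrt b/\delta)$, in $\Ot(|L_0|+b'J\sqrt b/\delta)$ operations, with the following property.

Let $X=X_0\cup X_1$, where $X_0\in L_0$ and $X_1$ is a choice for the first $i$ further resources. If $c(X)\le B$ and $|s(X_0)|+m(X_1)\le\mu$, then $L_i$ contains a choice $X'$ for the same resources with
\[
c(X')\le c(X),\qquad|s(X')-s(X)|<\gamma\mu,\qquad y(X')\ge\tfrac12\max\Bigl\{y(X_0),\frac{y(X_1)}{3b}\Bigr\}.
\]
\end{lemma}
\begin{proof}
Break each sale value into \emph{coins} $1,2,\dots,2^{e-1}$ and a remainder smaller than $2^e$. Every amount that can be passed is the sum of a set of coins, and such a sum is at most three times its largest coin.

To process a resource, make one copy of the current list per allowed option. In the keep copy, add the keep value. In the sell copy, add the cost, and then add the coins one at a time, each either passed or not. Finally, unite the copies. Perform a trimming round at the start, after each coin, and after each union.

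Let $M=\Theta(b\log N)$ bound the number of rounds. Put $D=\gamma\mu/(J+1)$ and $w=D/\lceil\sqrt{32M}\rceil$, so that $\eta\le1/(2M)$. Round $j=0,1,\dots$ discards the choices with $c>B$ or $|s|>2\mu$. It then applies Lemma~\ref{lem:trim} to each class separately, with $\kappa_j=1-j/(2M)$. Note that $(1-\eta)\kappa_j\ge\kappa_{j+1}\ge1/2$. The bounds on size and time follow from $\mu/w=\Ot(J\sqrt b/\delta)$.

Follow the decisions of $X$ through this process. Let $t$ and $c_0$ be its balance and cost so far, so $|t|\le\mu$ and $c_0\le B$. Let $v$ be the maximum of $y(X_0)$ and the coins that $X_1$ has passed so far. We claim that the corresponding list contains some $Y$ with
\begin{equation}\label{eq:inv}
c(Y)+\kappa\,\varphi(s(Y)-t)\le c_0+1\qquad\text{and}\qquad\langle y(Y)\rangle\ge\langle v\rangle,
\end{equation}
where $\kappa=\kappa_j$ after $j$ rounds. Since costs are integers, \eqref{eq:inv} implies $c(Y)\le c_0$. It also implies $\varphi(s(Y)-t)\le2B+2$, so $|s(Y)-t|<\gamma\mu$ by \eqref{eq:growth}. In particular, such a $Y$ survives the discarding step.

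Initially, $Y=X_0$ satisfies \eqref{eq:inv}. Extending $Y$ by the next decision of $X$ preserves \eqref{eq:inv}, and so does decreasing $\kappa$. When the list is trimmed, Lemma~\ref{lem:trim} supplies a replacement in the class of $Y$. This proves the claim. At the end, $y(Y)\ge\langle v\rangle\ge v/2$ and $v\ge\max\{y(X_0),y(X_1)/(3b)\}$.
\end{proof}

\subsection*{(C) Covering all prefixes}

A list of choices for a set of resources is an \emph{$(\alpha,\lambda)$-cover} if, for every choice $X$ for that set with $c(X)\le B$, it contains some $X'$ with
\[
c(X')\le c(X),\qquad|s(X')-s(X)|\le\alpha\,m(X),\qquad y(X')\ge y(X)/\lambda .
\]
The following result on witnesses for Boolean convolution is needed only for the term $(B+1)^{1/3}$ in Theorem~\ref{thm:main}.

\begin{fact}[\cite{AN,ALLT}]\label{fact}
Given $E,F\subseteq\{0,\dots,K\}$, the set $E+F$, with one representation of each element, can be computed deterministically in time $K(\log K)^{O(1)}$.
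\end{fact}

\begin{lemma}\label{lem:prefix}
For a sequence of $1\le\nu\le n$ resources, $(\delta,42b)$-covers of all its prefixes can be computed in $\Ot(\nu J\sqrt b/\delta)$ operations in total.
\end{lemma}
\begin{proof}
Divide the sequence into blocks of $b$ consecutive resources, the last possibly shorter. Each construction below is run for every power of two $\mu\in[1,4nN]$, and the results are united. To analyze a choice $X$, we use the least such $\mu\ge2m(X)$. An integer error smaller than $\gamma\mu$ is then at most $4\gamma m(X)$, and one smaller than $2\gamma\mu$ is at most $8\gamma m(X)$. This includes the case $m(X)=0$, where $\mu=1$ and the error vanishes.

\emph{Single blocks.} Lemma~\ref{lem:sweep}, started from the empty choice, gives a $(4\gamma,6b)$-cover of each block.

\emph{Merging.} Take $(\alpha,\lambda)$-covers of two disjoint sets, with $\alpha\le1$. For each pair of classes, one per cover, consider their choices with $|s|\le\mu$. Index these by $\lfloor s/(\gamma\mu)\rfloor$, and retain a cheapest choice per index in each cover. For each sum of two indices, output the union of a cheapest pair with that sum, provided its cost is at most $B$.

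Let $X_1',X_2'$ represent the two parts of a choice $X$ with $c(X)\le B$. Then $|s(X_j')|\le2m(X)\le\mu$. The pair output for their classes and index sum costs no more than $X_1'\cup X_2'$, and its balance differs by less than $2\gamma\mu$. So the output is an $(\alpha+8\gamma,(1+1/h)\lambda)$-cover, of size $\Ot(1/\delta)$.

Trying all pairs of indices takes $\Ot(\delta^{-2})$ operations. Alternatively, shift the indices to be nonnegative, encode index $i$ and cost $c$ as $i(2B+1)+c$, and use Fact~\ref{fact}. Apart from reading its inputs, a merge thus takes $\Ot(Z/\delta)$ operations.

\emph{Prefixes of whole blocks.} For $i=1,\dots,h$ and each block, cover the last $2^i$ blocks up to and including it, or all of them if there are fewer. This needs at most one merge of covers from step $i-1$. As $(1+1/h)^h<3$, we obtain $((4+8h)\gamma,18b)$-covers of all prefixes of whole blocks.

Merges occur only if $\nu>b$. In that case $b<n$, so $b=\Theta(Z^{2/3})$ because $Z^{2/3}\le1/\delta$. The $O(h\nu/b)$ merges therefore take $\Ot(\nu Z/(b\delta))=\Ot(\nu\sqrt b/\delta)$ operations, plus $\Ot(\nu J\sqrt b/\delta)$ for reading their inputs.

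\emph{All prefixes.} Sweep through each block again, starting from the cover of all earlier blocks. Let $X=X_0\cup X_1$, with $X_0$ on the earlier blocks, and let $X_0'$ represent $X_0$. Then $|s(X_0')|+m(X_1)\le2m(X)\le\mu$, so Lemma~\ref{lem:sweep} applies to $X_0'\cup X_1$. The total error in balance is at most $(8+8h)\gamma\,m(X)\le\delta\,m(X)$. The amount passed is at least
\[
\tfrac12\max\Bigl\{\frac{y(X_0)}{18b},\frac{y(X_1)}{3b}\Bigr\}\ge\frac{y(X)}{42b}.\qedhere
\]
\end{proof}

\subsection*{(D) Probing a ratio}

\begin{lemma}\label{lem:probe}
Let $1\le\tau\le2^{O(\ell)}$ have $O(\log(1/\delta))$ significant bits. A procedure running in time $\Ot(\ell+nJ^2\sqrt b/\delta)$ returns either nothing or a feasible cut plan with ratio at most $\max\{\tau,1+56\delta\}$. It returns a plan whenever $(1+7\delta)\rho^*\le\tau\le(1+9\delta)\rho^*$.
\end{lemma}
\begin{proof}
Exchanging the agents and reversing the list preserves cut plans. We run the following for both namings of the agents.

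\emph{Scaling.} A \emph{scale} is a power of two $\sigma\ge1$. At scale $\sigma$, resource $r$ has the values
\begin{equation}\label{eq:scale}
\Bigl\lfloor\frac{Nu_1(r)}{\tau\sigma}\Bigr\rfloor\text{ if kept by Agent 1},\quad
\Bigl\lfloor\frac{Nu_2(r)}{\sigma}\Bigr\rfloor\text{ if kept by Agent 2},\quad
\Bigl\lfloor\frac{Np(r)}{\sigma}\Bigr\rfloor\text{ if sold}.
\end{equation}
Options of value above $N$ are forbidden. For a cut plan, let $P_L$ and $P_R$ be the revenue from the left and the right of the cut, and put
\[
\bar A=\frac{NU_1}{\tau\sigma},\qquad\bar\Pi=\frac{NP_L}{\sigma},\qquad\bar V=\frac{N(U_2+P_R)}{\sigma},\qquad W=\bar\Pi+\bar V=\frac{N(U_2+P)}{\sigma}.
\]
Let $A,\Pi,V$ be the corresponding sums of the rounded values \eqref{eq:scale}. The three rounding losses add up to at most $n$.

A resource is \emph{active} if one of its three values lies in $[1,N]$. Let $n_\sigma$ be the number of active resources. Each resource is active at $O(\log N)$ scales, so $\sum_\sigma n_\sigma=\Ot(n)$. All allowed options of an inactive resource have value $0$. On either side of the cut, we give it its cheapest allowed option, or charge $B+1$ if there is none. For $0\le j\le n_\sigma$, let $o_j$ be the minimum total charge for the inactive resources, over all cuts with exactly $j$ active resources on the left.

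\emph{The procedure.} Consider each scale with $n_\sigma>0$. Apply Lemma~\ref{lem:prefix} to the active resources with Agent~1's values. Apply it also to their reversed sequence, with Agent~2's values and with passing disallowed. For each $j$, look for $X'$ in the cover of the first $j$ active resources and $Y'$ in the cover of the others such that
\begin{equation}\label{eq:test}
c(X')+c(Y')+o_j\le B\qquad\text{and}\qquad s(X')+n<m(Y')\le(1+56\delta)\,m(X')-n .
\end{equation}
At the first success, return the plan given by $X'$, $Y'$, and a cut attaining $o_j$.

\emph{Running time.} Sort the second cover by $m$. Then \eqref{eq:test} is one range-minimum query per $X'$. To compute the $o_j$, visit the scales in increasing order. The charge at cut $k$ is the sum of all right charges plus the $k$-th prefix sum of the differences between left and right charges, where active resources count as zero. Each resource changes its charges $O(1)$ times, since each value moves from forbidden to $[1,N]$ to zero. A segment tree storing sums and minimum prefix sums thus yields all $o_j$, at all scales, in $\Ot(n)$ operations. The long input numbers are used only to locate their $O(\log N)$ scales and to compute \eqref{eq:scale} there, in time $\Ot(\ell)$. Summing Lemma~\ref{lem:prefix} over the scales gives the bound.

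\emph{A returned plan is good.} It respects the budget. It has $m(X')=A+\Pi$, $s(X')\ge A-\Pi$, and $m(Y')=V$. By \eqref{eq:test},
\[
\bar A\le A+n<\Pi+V\le W\qquad\text{and}\qquad\bar V\le V+n\le(1+56\delta)(\bar A+\bar\Pi).
\]
The first chain gives $U_1<\tau(U_2+P)$, so $U_2+P>0$. As $\tau\ge1$ and $n\ge1$, the second gives $U_2\le(1+56\delta)(U_1+P)$ and $U_1+P>0$.

\emph{A plan is returned.} Let $\tau$ be in the stated range, and fix an optimal cut plan. If $\rho^*>1$, name the richer agent Agent~1. If $\rho^*=1$, name the agents so that $U_1+P_L\ge U_2+P_R$. In both cases,
\[
U_1\le\rho^*(U_2+P)\qquad\text{and}\qquad U_1/\rho^*+P_L\ge U_2+P_R .
\]
Take the scale with $N/2<W\le N$. Then $1\le n<\delta W$. The two inequalities give $\bar A\le W/(1+7\delta)$ and $\bar A+\bar\Pi\ge\bar V/(1+9\delta)$. Consequently,
\begin{equation}\label{eq:three}
A\le(1-6\delta)W,\qquad(1-\delta)W\le\Pi+V\le W,\qquad A+\Pi\ge V-10\delta W .
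\end{equation}
In particular, the plan uses no forbidden option, and $n_\sigma>0$.

Let $y$ be the least nonnegative integer with $s:=A+\Pi-2y\le V-5\delta W$. By \eqref{eq:three}, $A-\Pi\le V-5\delta W$, so $y\le\Pi$. Also, $s\ge V-10\delta W$. For $y=0$ this is in \eqref{eq:three}, and for $y>0$ minimality gives $s>V-5\delta W-2$.

The active resources left of the cut thus have a choice that follows the plan, passes $y$, and has balance $s$ and value $A+\Pi\le2W$. Those on the right have a choice of value $V\le W$ that follows the plan. Let $X'$ and $Y'$ represent these choices in the covers. They satisfy the cost condition in \eqref{eq:test}, and
\[
V-12\delta W\le s(X')\le V-3\delta W,\qquad|m(Y')-V|\le\delta W .
\]
Hence $s(X')+n<m(Y')$, and
\[
m(Y')+n\le s(X')+14\delta W=m(X')-2y(X')+14\delta W .
\]
It remains to show that $14\delta W\le2y(X')+56\delta\,m(X')$.
\begin{itemize}
\item If $V\ge W/3$, then $m(X')\ge s(X')\ge W/3-12\delta W\ge W/4$, which suffices.
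\item If $V<W/3$, then $2y\ge\Pi-V+5\delta W\ge W-2V\ge W/3$ by \eqref{eq:three}. Since $b\le1/(2048\delta)$, we get $2y(X')\ge W/(126b)\ge14\delta W$.\qedhere
\end{itemize}
\end{proof}

\subsection*{(E) Finding the ratio}

A probe is guaranteed to succeed only when $\tau$ is close to $\rho^*$, so binary search does not apply. We start from a rough estimate and refine it.

\begin{lemma}\label{lem:rough}
In time $\Ot(\ell+nJ)$ one can find a feasible cut plan with ratio at most $4n^2\rho^*$, or report that no cut plan is feasible.
\end{lemma}
\begin{proof}
Round all positive utilities and prices down to powers of two, and store their exponents. For a cut plan, let $z_j$ be the largest rounded number among the utilities $u_j$ on $S_j$ and the prices on $S_0$, or $0$ if there is none. Then $z_j\le U_j+P\le2nz_j$, so $\rho<\infty$ exactly when $z_1,z_2>0$.

Let $Q=\max\{z_1/z_2,z_2/z_1\}$. These bounds give $\rho\le2nQ$. Conversely, if, say, $z_1>z_2$, then $z_1$ is attained on $S_1$. Thus $U_1\ge z_1$ and $Q\le2n\rho$. A feasible cut plan minimizing $Q$ therefore has ratio at most $4n^2\rho^*$.

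We have $Q\le2^e$ exactly when $x\le z_1,z_2\le2^ex$ for one of the at most $3n$ positive rounded numbers $x$. For fixed $e$ and $x$, a cheapest such plan is a shortest path through $n$ layers of eight states. A state records the side of the cut and which of $z_1\ge x$ and $z_2\ge x$ already hold. Store the $8\times8$ transition matrices and their $(\min,+)$-products in a balanced tree. As $x$ increases, each matrix changes $O(1)$ times, so all $x$ are handled in $\Ot(n)$ operations. Binary search over $e\in\{0,\dots,\ell\}$ minimizes $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:rough}, and then run stages with $\delta=2^{-11},2^{-12},\dots$. A stage starts with a plan of ratio $\rho_0\le\Gamma\rho^*$, where initially $\Gamma=4n^2$. It probes every $\tau\ge1$ in $[\rho_0/\Gamma,(1+9\delta)\rho_0]$ that has at most $\log_2(1/\delta)+1$ significant bits, and it keeps the best plan found.

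Consecutive such numbers differ by a factor between $1+\delta/2$ and $1+\delta$. Hence some probed $\tau$ lies in $[(1+7\delta)\rho^*,(1+9\delta)\rho^*]$. By Lemma~\ref{lem:probe}, the stage ends with a plan of ratio at most $(1+56\delta)\rho^*$. We stop after the first stage with $56\delta\le\eps$.

The first stage makes $O(\log(2n))$ probes. Each later stage has $\Gamma=1+112\delta$ and makes $O(1)$ probes. Evaluating a plan takes time $\Ot(\ell)$. Finally, $\delta=\Omega(\eps)$ and $\sqrt b=O(\min\{n^{1/2},\eps^{-1/3},(B+1)^{1/3}\})$ in every stage.
\end{proof}

\section{An FPTAS for \AWNSR\ with a Small or Flexible Budget}

Theorem~\ref{thm:hard} uses two exact comparisons of large numbers, one for the budget and one for the halting rule. If costs can index a table, then its entries are free to store $U_1-U_2$ exactly.

\begin{theorem}\label{thm:literal}
Let $\eps,\beta\in(0,1]$, and suppose that a feasible AW-derived plan exists. An AW-derived plan with ratio at most $(1+\eps)\rho^\circ$ can be found deterministically
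\begin{enumerate}
\item[(a)] with cost at most $B$, in time $\Ot(n^2\ell^2(B+1)/\eps)$;
\item[(b)] with cost at most $(1+\beta)B$, in time polynomial in $\ell$, $1/\eps$, and $1/\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Proposition~\ref{prop:cuts}(a), it suffices to find a conservative plan with this ratio and cost, and to run AW on its sale set. We search for plans with $k\le k_0$ and $U_1\ge U_2$, and we also run the symmetric search.

Take $\delta=\Theta(\eps)$ with $\delta\le\min\{2^{-11},\eps/9\}$, and fix $\tau\ge1$. For each of the $O(\ell)$ scales $\sigma\le2(u_2(R)+p(R))$, use the values \eqref{eq:scale} and process the resources in order. A state consists of the side of the cut, the cost so far (at most $B$), and the current value of $A-\Pi-V$ (in $[-N,N]$). Only $r_1,\dots,r_{k_0}$ may be on the left. Each state stores the maximum exact value of $U_1-U_2$. Accept $\tau$ if some final state has $A-\Pi-V<-n$ and $U_1-U_2\ge0$. This takes $O(\ell nN(B+1))$ additions and comparisons of $O(\ell)$-bit numbers.

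An accepting plan is conservative and has $\bar A\le A+n<W$. Thus $U_2\le U_1<\tau(U_2+P)$, so it is feasible with ratio at most $\tau$.

Conversely, let $\tau\ge(1+7\delta)\rho^\circ$. An optimal AW-derived plan is conservative, say of the first type. At the scale with $N/2<W\le N$, it has $A\le(1-6\delta)W$ and $(1-\delta)W\le\Pi+V\le W$, as in \eqref{eq:three}. Its running value stays in $[-N,N]$ and ends at most at $-5\delta W<-n$. So $\tau$ is accepted.

As $\rho^\circ\le u_1(R)$, we can use binary search over the numbers in $[1,4u_1(R)]$ with at most $\log_2(1/\delta)+1$ significant bits. It finds an accepted $\tau$ that equals $1$ or has a rejected predecessor. Then $\tau\le(1+\delta)(1+7\delta)\rho^\circ\le(1+\eps)\rho^\circ$.

(b) If $B=0$, use (a). Otherwise, apply (a) with costs $\lfloor nc(r)/(\beta B)\rfloor$ and budget $\lfloor n/\beta\rfloor$. Every sale set within the old budget is within the new one. Every sale set within the new budget has true cost at most $(\beta B/n)(n/\beta+n)=(1+\beta)B$.
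\end{proof}

\section{Outlook}

When the contested resource may go to either agent, the welfare ratio can be approximated in time nearly linear in $n$ or nearly linear in $1/\eps$, apart from reading the input and a factor $\log^2(B+2)$. When it must stay with the richer agent, large costs and an exact budget rule out any constant factor unless $\mathrm P=\mathrm{NP}$. Two questions remain.
\begin{enumerate}
\item Does \CUT\ admit an $\Ot(\ell+n/\eps)$-time FPTAS for arbitrary costs? We prove no lower bound on the running time. Our merges are $(\min,+)$-convolutions, so the subquadratic algorithms discussed in~\cite{CLMZ2} offer a way to lower the exponent $4/3$.
\item How does the halting rule affect the Nash product, the objective proposed at the end of~\cite{BSBT}?
\end{enumerate}

\end{document}
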